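# Which Activations Can Be Robustly Learned at Every Width?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of single-index models with unknown activations, under Gaussian inputs and adversarial label noise. For well-conditioned weights, we determine which families of activations admit an efficient statistical query learner whose approximation ratio is independent of the number of summands. The criterion is one-dimensional: after its quadratic part is removed, the noise sensitivity of each activation must halve whenever the noise rate drops by a fixed factor. If this holds, we find in polynomial time a network of the same width with error $O(\mathrm{OPT})+\epsilon$, and we give an improper polynomial-time approximation scheme. If it fails, no efficient statistical query algorithm achieves any constant ratio. The criterion covers all monotone activations whose $L_{2+\zeta}$ norm is within a fixed factor of their distance from the quadratics. The main tool is a tensor decomposition that tolerates arbitrary Frobenius-norm noise and reduces the network to single-index problems whose noise levels add up to $O(\mathrm{OPT})$.

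## 1 Introduction

A sum of single-index models, $\sum_{i=1}^k\sigma_i(w_i\cdot x)$, is the model behind projection pursuit regression [FS81]. It is also a one-hidden-layer network in which every neuron has its own unknown activation. For $k=1$, Wang, Zarifis, Diakonikolas and Diakonikolas [WZDD25] gave an efficient constant-factor agnostic learner for all monotone activations with a bounded moment of order $2+\zeta$. We consider the same task when $k$ can be as large as the dimension.

**Problem 1.1 (Robustly Learning Sums of Single-Index Models).** Fix a family $\mathcal F\subseteq L_2(\mathcal N(0,1))$ and $\kappa\ge1$. A *network* of width $k$ is a function
$$f(x)=P(x)+\sum_{i=1}^k a_i\,\sigma_i(w_i\cdot x),\qquad \deg P\le2,\quad a_i\in\mathbb R,\quad\sigma_i\in\mathcal F,$$
where the $w_i\in\mathbb R^d$ are unit vectors and the $k$ singular values of $[w_1\cdots w_k]$ lie in $[1/\kappa,\kappa]$. The learner receives samples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and arbitrary labels, scaled so that $\mathbf E[y^4]\le1$. Let $\mathcal L(g)=\mathbf E[(y-g(x))^2]$, and let $\mathrm{OPT}$ be the infimum of $\mathcal L$ over networks of width $k$. The goal is to find $g$ with $\mathcal L(g)\le C\cdot\mathrm{OPT}+\epsilon$.

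We leave $P$ free because the part of degree at most two can be learned by regression and does not in general determine the individual $w_i$. The question is the following.

> *For which families $\mathcal F$ can both the ratio $C$ and the exponent of the running time be independent of the width?*

Let $c_n(\sigma)$ be the coefficients of $\sigma$ in the orthonormal Hermite basis $(h_n)$.

**Definition 1.2 (Halving Activations).** Put
$$\|\sigma\|_*^2=\sum_{n\ge3}c_n(\sigma)^2,\qquad N_\sigma(t)=\sum_{n\ge3}\min(1,nt)\,c_n(\sigma)^2 .$$
We call $\sigma$ *$K$-halving* if $N_\sigma(t/K)\le N_\sigma(t)/2$ for all $t\in(0,1]$.

Thus $\|\sigma\|_*$ is the distance from $\sigma$ to the quadratics. Up to absolute constants, $N_\sigma(t)$ is the Gaussian noise sensitivity of the non-quadratic part at noise rate $t$.

**Theorem 1.3 (Dichotomy).** Let $\mathcal F$ be any family of activations.

1. Suppose that, for some $K$, every $\sigma\in\mathcal F$ is $K$-halving. Then there are a constant $C=C(K,\kappa)$ and an algorithm that, for every width $k$, uses $(d/\epsilon)^C$ samples and time and returns $\hat f=\hat P+\sum_{i\le k}\tau_i(\hat w_i\cdot x)$ with $\mathcal L(\hat f)\le C\,\mathrm{OPT}+\epsilon$. For every $\delta>0$, an improper learner achieves $(1+\delta)\mathrm{OPT}+\epsilon$ in time $(d/\epsilon)^{C(K,\kappa,\delta)}$. Both can be implemented with statistical queries (SQ).
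2. Suppose that there is no such $K$. Then for all $C,c\ge1$ there are $k$ and $\epsilon>0$, independent of $d$, for which every SQ learner with error $C\,\mathrm{OPT}+\epsilon$ needs tolerance below $d^{-c}$ or $2^{\Omega(\sqrt d)}$ queries. This holds even for orthonormal weights.

The algorithms need to know $K$, $\kappa$ and $k$, but not $\mathcal F$. By Lemma 2.3, part 1 applies for each fixed $B$ and $\zeta>0$ to two nonparametric families:

- all monotone $\sigma$ with $\|\sigma\|_{L_{2+\zeta}}\le B\|\sigma\|_*$, continuous or not;
- all Lipschitz $\sigma$ with $\|\sigma'\|_{L_2}\le B\|\sigma\|_*$, monotone or not.

Part 2 applies to the family of all monotone 1-Lipschitz functions, and to ReLUs and thresholds with unbounded bias. So the guarantee of [WZDD25] extends to every width when the moment is bounded relative to $\|\sigma\|_*$, and for SQ algorithms it does not extend to the whole monotone class.

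The case $\mathcal F=\{h_3\}$ gives a result about tensors.

**Corollary 1.4.** Given a symmetric order-3 tensor of Frobenius norm at most 1, one can find in time $(d/\epsilon)^{C(\kappa)}$ a symmetric rank-$k$ approximation whose squared error is at most $\epsilon$ plus $C(\kappa)$ times that of the best $\sum_{i\le k}a_iw_i^{\otimes3}$ with weights as in Problem 1.1.

**Comparison to Prior Work.** Constant-factor learners for one neuron appear in [WZDD24, GV25, ZWDD25, WZDD25]. For multi-index models, the robust learner of [DIKR25] takes time exponential in $\mathrm{poly}(k/\epsilon)$. Liu, Wang and Yan [LWY27] give a proper approximation scheme for arbitrarily biased ReLU networks, with an exponent that depends on the architecture. Bias-free ReLU networks with positive output weights are learnable in polynomial time without any conditioning [DDWZ26, Zhe26], and [Zhe26] also has an agnostic guarantee. Those results concern one known activation and are incomparable with ours. Work on signed, non-degenerate networks and additive models, such as [JSA15, GLM18, OSSW24], does not give a width-independent multiple of $\mathrm{OPT}$.

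For tensors, Schramm and Steurer [SS17] recover many components of an equally weighted orthogonal 4-tensor under Frobenius noise. Song, Woodruff and Zhong [SWZ19] obtain relative error without conditioning, at the price of a larger rank or time exponential in $k$.

Guo and Vijayaraghavan [GV25] showed that *correlational* queries cannot give a constant ratio for one biased ReLU, while general queries can. Our lower bound shows that this advantage of general queries disappears at large width.

### 1.1 Technical Overview

The total noise may be much larger than any one neuron. A perturbation bound in terms of the total noise therefore says nothing about individual neurons. We instead charge each neuron to its own share of the noise.

**Isolating the Neurons.** Let $(w_i^*)$ be the basis dual to $(w_i)$. Contracting the Hermite tensors of $y$ with $w_i^*$ removes every neuron except the $i$th, and the squared noise levels of these $k$ contractions sum to $O(\mathrm{OPT})$. We compute vectors, called *probes*, that have the same effect. Candidates come from random contractions with a rare large coordinate, combined with spectral clipping. These two ideas are from [MSS16, SS17]. Our analysis of them uses only the noise share of the neuron sought, so it allows non-orthogonal weights and neurons of very different sizes. A semidefinite program then removes spurious candidates.

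**Refining One Neuron.** Each probe defines a single-index problem. Following the coarse-to-fine approach of [ZWDD25, WZDD25], we repeatedly halve the squared angle and double the Hermite degree in use. The halving condition plays the role of the error bound in those papers: if the refinement stalls, the remaining error is comparable to the noise.

**The Lower Bound.** If halving fails, then at some scale almost all the information about a hidden direction lies in high degrees. With one neuron, a learner can recover low-degree information by thresholding the label, as in [GV25, WZDD25]. With many neurons, every smooth function of the label is nearly linear in each one of them, and this information vanishes.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean, Frobenius or Gaussian $L_2$ norm, as appropriate. For a tensor $A$, $A[p]$ is the contraction of its first slot with $p$. For unit vectors, $Q_v=I-vv^\top$ and $\sin(v,w)=\|Q_vw\|$. The symbol $\lesssim$ hides constants depending only on $K$ and $\kappa$. We assume $\epsilon\le1/2$, take $K\ge3$ to be an integer, and count real arithmetic operations.

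### 2.2 Hermite Tensors

A function $g\in L_2(\mathcal N(0,I_d))$ corresponds isometrically to a sequence of symmetric tensors $g_n$ of order $n\ge0$. Under this map, $\sigma(w\cdot x)$ becomes $(c_n(\sigma)w^{\otimes n})_n$. Let $(Y_n)$ be the sequence of $\mathbf E[y\mid x]$. Then $\sum_n\|Y_n-g_n\|^2\le\mathcal L(g)$.

**Fact 2.1.**

(a) If $\sum_iu_iu_i^\top\preceq\beta I$, then $\|\sum_iu_i\otimes A_i\|^2\le\beta\sum_i\|A_i\|^2$ and $\sum_i\|A[u_i]\|^2\le\beta\|A\|^2$. For weights as in Problem 1.1, also $\|\sum_iw_i\otimes A_i\|^2\ge\kappa^{-2}\sum_i\|A_i\|^2$.

(b) If $A$ is symmetric of order $j$, $v$ is a unit vector and $b=A(v,\dots,v,\cdot)$, then $(b\cdot v)^2+j\|Q_vb\|^2\le\|A\|^2$.

(c) Let $X=\mu wz^\top+R$ with $w,z$ unit vectors. The top singular pair $(v,u)$ of $X$ has $\sin(v,w),\sin(u,z)\le2\|R\|_{\rm op}/|\mu|$. The best rank-one approximation $Z$ of $X$ has $\|Z-\mu wz^\top\|\le2\|R\|$.

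(d) If a centered Gaussian $d\times D$ matrix $X$ has $\mathbf E XX^\top\preceq I$ and $\mathbf EX^\top X\preceq I$, then $\mathbf E\|X\|_{\rm op}\le\sqrt{2\log(d+D)}$ [Tro15].

(e) If $\Omega=-\Omega$ and $g$ is standard Gaussian, then $\Pr[g\in\Omega+a]\ge e^{-\|a\|^2/2}\Pr[g\in\Omega]$.

For (b), project $A$ on the orthogonal subspaces in which at most one slot lies in $v^\perp$. For (c), use the triangle inequality and the optimality of $Z$ in both norms. For (e), average the Gaussian density at $a+g$ and $a-g$.

### 2.3 Halving Activations

The function $N_\sigma$ is nondecreasing and subadditive on $[0,\infty)$. For $t\le1$ it satisfies $t\|\sigma\|_*^2\le N_\sigma(t)\le\|\sigma\|_*^2$, and it equals $\|\sigma\|_*^2$ for $t\ge1/3$. Also $N_\tau\le2N_\sigma+2\|\tau-\sigma\|_*^2$. For unit $v,w$, any reals $b_n$, and $c_n=c_n(\sigma)$,
$$N_\sigma(\sin^2(v,w))\lesssim\sum_{n\ge3}\|b_nv^{\otimes(n-1)}-c_nw^{\otimes(n-1)}\|^2,\qquad \sum_{n\ge3}c_n^2\|v^{\otimes(n-1)}-w^{\otimes(n-1)}\|^2\le4N_\sigma(\|v-w\|^2).\tag{1}$$
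These follow from $1-(1-t)^j\ge(1-1/e)\min(1,jt)$ and $\|v^{\otimes j}-w^{\otimes j}\|^2\le\min(4,j\|v-w\|^2)$.

**Lemma 2.2.** Let $\sigma$ be $K$-halving and $\alpha=1/\log_2K$. Then:

(a) $N_\sigma(t/s)\le2s^{-\alpha}N_\sigma(t)$ for $t\le1\le s$;

(b) $\sum_{n=3}^Kc_n^2\ge\|\sigma\|_*^2/2$;

(c) $\sum_{n=3}^mnc_n^2\ge(m/K)\,N_\sigma(1/m)$ for $m\ge K$.

*Proof.* For (a), iterate the definition. For (b), use $\sum_{n>K}c_n^2\le N_\sigma(1/K)\le N_\sigma(1)/2$. For (c), we have $N_\sigma(1/m)\le N_\sigma(K/m)-N_\sigma(1/m)$. The terms with $n>m$ cancel in this difference, and each other term is at most $(nK/m)c_n^2$. ∎

The following lemma is proved in Appendix A.

**Lemma 2.3 (Examples).**

(a) A monotone $\sigma$ with $\|\sigma\|_{L_{2+\zeta}}\le B\|\sigma\|_*$ is $K(B,\zeta)$-halving.

(b) A Lipschitz $\sigma$ with $\|\sigma'\|_{L_2}\le B\|\sigma\|_*$ is $2B^2$-halving.

(c) None of the families $\{z+\sin(\omega z)/\omega\}_{\omega>0}$, $\{\max(z-b,0)\}_{b>0}$ and $\{\mathbf 1\{z\ge b\}\}_{b>0}$ has a common halving constant.

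## 3 Robustly Learning Sums of Single-Index Models

Fix a network $f$ with $\mathcal L(f)\le\min(1,\mathrm{OPT}+\epsilon)$, and put $\Delta=\mathcal L(f)+\epsilon$. Absorb $a_i$ into $\sigma_i$ and write $c_{i,n}=c_n(\sigma_i)$. Since $\|f\|\le2$, Fact 2.1(a) gives $\|\sigma_i\|_*\le2\kappa$. We may *reorient* a neuron, replacing $(w_i,\sigma_i)$ by $(-w_i,\sigma_i(-\,\cdot))$.

Let $\xi=(\epsilon/d)^{C'}$ for a sufficiently large $C'(K,\kappa)$. By Lemma 2.2(a), we can choose $L=K2^j=\mathrm{poly}(1/\xi)$ with $N_{\sigma_i}(1/L)\le\xi^2$ for all $i$. The algorithm accesses the data only through linear functionals of the $Y_n$. Appendix B shows how to estimate them.

> **Algorithm 1: Main Algorithm**
> 1. Compute probes $p_j$ by Algorithm 2.
> 2. From each probe, compute an activation and a direction $(\tau_j,v_j)$ by Algorithm 3.
> 3. Keep the $k$ pairs with the largest $\|\tau_j\|_*$, padding with zero activations if necessary.
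> 4. Solve and round program (7) to obtain directions $\hat w_i$.
> 5. Return $\hat f=\hat P+\sum_i\tau_i(\hat w_i\cdot x)$, where $\hat P$ estimates the part of $\mathbf E[y\mid x]$ of degree at most two.

**Theorem 3.1 (Main Result).** Suppose all $\sigma_i$ are $K$-halving. Algorithm 1 uses $(d/\epsilon)^{C(K,\kappa)}$ samples and time. With probability at least $0.9$, $\mathcal L(\hat f)\lesssim\Delta$ and, after reordering and reorienting the neurons, the pairs of Step 3 satisfy
$$\sum_{i=1}^k\Big(\|\tau_i-\sigma_i\|_*^2+N_{\sigma_i}(\|v_i-w_i\|^2)\Big)\lesssim\Delta.\tag{2}$$

### 3.1 Initialization

Given a partial matching between probes and neurons, let $m_{ji}=1$ if probe $j$ is matched to neuron $i$, and $m_{ji}=0$ otherwise.

**Proposition 3.2 (Isolation).** With probability at least $0.99$, Algorithm 2 returns probes with $\sum_jp_jp_j^\top\preceq2\kappa^2I$ such that, after reorienting neurons, some partial matching satisfies
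$$\sum_i\|\sigma_i\|_*^2\sum_j(p_j\cdot w_i-m_{ji})^2+\sum_{i\text{ unmatched}}\|\sigma_i\|_*^2\lesssim\Delta .$$

Neurons with $\|\sigma_i\|_*=0$ play no role here, and we omit them. Let $T$ be an estimate of $\bigoplus_{n=3}^KY_n$, viewed as an element of $\mathbb R^d\otimes\mathbb R^d\otimes\mathbb R^D$ with $D=\sum_{n=3}^Kd^{n-2}$. Thus $T[a]$ is a $d\times D$ matrix. We have
$$T=\sum_i\lambda_i\,w_i\otimes w_i\otimes z_i+E,\qquad \lambda_iz_i=\bigoplus_{n=3}^Kc_{i,n}w_i^{\otimes(n-2)},\qquad\|E\|^2\lesssim\Delta,$$
where $\lambda_i>0$ and $\|z_i\|=1$. By Lemma 2.2(b), $\|\sigma_i\|_*^2/2\le\lambda_i^2\le\|\sigma_i\|_*^2$. Reorienting a neuron does not change $z_i$.

By Fact 2.1(a), the singular values of $[z_1\cdots z_k]$ also lie in $[1/\kappa,\kappa]$. So do those of the dual bases $(w_i^*)$ and $(z_i^*)$, taken within the respective spans. Define the *noise share* $\nu_i$ by
$$\nu_i^2=\xi^2+\|E(w_i^*,\cdot,\cdot)\|^2+\|E(\cdot,w_i^*,\cdot)\|^2+\|E(\cdot,\cdot,z_i^*)\|^2 .$$
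Then $\sum_i\nu_i^2\lesssim\Delta$. For a fixed neuron, dropping the index $i$,
$$\|T[w^*]-\lambda wz^\top\|\le\nu,\qquad T[a]z^*=\lambda(a\cdot w)w+E_1a,\qquad T[a]^\top w^*=\lambda(a\cdot w)z+E_2a,\tag{3}$$
where $E_1,E_2$ are matrices of Frobenius norm at most $\nu$.

We use constants $\gamma_0\ll\gamma\ll1$ that depend only on $\kappa$, with $\gamma$ chosen first. A neuron is *good* if $\nu_i\le\gamma_0\lambda_i$, and *bad* otherwise. The bad neurons satisfy $\sum\lambda_i^2\lesssim\Delta$. The *distance* between pairs $(v,u)$ and $(v',u')$ is $\sin(v,v')+\sin(u,u')$. In Lemmas 3.3 and 3.4, the constants hidden by $\lesssim$ do not depend on $\gamma$ or $\gamma_0$.

> **Algorithm 2: Initialization**
> 1. For each power of two $\bar\lambda\in[\xi,2\kappa]$, put $X(g)=T[g]/\bar\lambda$ for $g\sim\mathcal N(0,I_d)$. Compute $B_1=(I+\mathbf EXX^\top)^{-1/2}$ and $B_2=(I+\mathbf EX^\top X)^{-1/2}$. Repeat the following $(2d)^{C(K,\kappa)}$ times: draw independent $g,g'$, take the top singular pair $(v_0,u_0)$ of $B_1X(g)B_2$, and record the normalizations of $X(g')B_2u_0$ and $X(g')^\top B_1v_0$ as a pair.
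> 2. From each recorded pair run $\lceil\log_2(2/\xi)\rceil$ *polishing steps*. A step from $(v,u)$ finds $a$ minimizing $\|Q_vT[a]Q_u\|$ subject to $a\cdot v=1$ and $\|a\|\le2\kappa$. It then takes the best rank-one approximation $Z$ of $T[a]$ and moves to its singular pair.
> 3. Discard runs that meet a zero vector or matrix, or that end at distance more than $\gamma$ from their start. Among the others, retain a maximal set whose end pairs are at mutual distance more than $\gamma/2$. Their final matrices $Z_j$ are the *candidates*.
> 4. For a large constant $C_1(\kappa)$, solve
> $$\max\sum_jx_j\big(\|Z_j\|^2-C_1\|T[p_j]-Z_j\|^2\big)\quad\text{s.t.}\quad x_j\in[0,1],\ \ \|p_j\|\le\kappa,\ \ \sum_jx_jp_jp_j^\top\preceq\kappa^2I.\tag{4}$$
> Return the $p_j$ with $x_j\ge1/2$.

By Schur complements, (4) is a semidefinite program in the variables $(x_j,x_jp_j)$.

**Lemma 3.3.** With probability at least $0.99$, for every good neuron, Step 1 records a pair at distance $\lesssim\gamma_0$ from $(w,z)$.

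*Proof.* Take $\bar\lambda\le\lambda<2\bar\lambda$. By (3), $\mathbf E\|X^\top w^*\|^2\le(\lambda+\nu)^2/\bar\lambda^2\le16$. Hence $\|B_1^{-1}w^*\|^2\le\kappa^2+16$. Since $w\cdot w^*=1$, this gives $\|B_1w\|\gtrsim1$. In the same way $\|B_2z\|\gtrsim1$.

Both $B_1$ and $B_2$ are contractions, so Fact 2.1(d) applies to $B_1XB_2$. Put $\rho=\sqrt{8\log(d+D)}/\gamma_0$. The symmetric set $\Omega=\{g:\|B_1X(g)B_2\|_{\rm op}\le\gamma_0\rho\}$ has probability at least $1/2$. If $g\in\Omega+\rho w^*$, then (3) gives
$$\big\|\rho^{-1}B_1X(g)B_2-(\lambda/\bar\lambda)(B_1w)(B_2z)^\top\big\|_{\rm op}\le3\gamma_0 .$$
By Fact 2.1(c), $|w\cdot B_1v_0|\gtrsim1$ and $|z\cdot B_2u_0|\gtrsim1$.

Now fix $g$. We have $\mathbf E\|X(g')B_2u_0\|^2\le1$ and $\mathbf E\|X(g')^\top B_1v_0\|^2\le1$. So the symmetric set $\Omega'$ on which both norms are at most 2 has probability at least $1/2$. If $g'\in\Omega'+\rho w^*$, then
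$$\big\|\rho^{-1}X(g')B_2u_0-(\lambda/\bar\lambda)(z\cdot B_2u_0)\,w\big\|\le2\gamma_0+2/\rho\lesssim\gamma_0 .$$
The same holds for the second recorded vector, with $z$ in place of $w$.

By Fact 2.1(e), both events occur with probability at least $e^{-\rho^2\kappa^2}/4$, which is inverse polynomial in $d$. Repetition and a union bound finish the proof. ∎

**Lemma 3.4.** Suppose a run of Step 2 starts within distance $2\gamma$ of the pair $(w,z)$ of a good neuron. Then it ends at distance $\lesssim\nu/\lambda$, and its final matrix satisfies $\min_\pm\|Z\pm\lambda wz^\top\|\lesssim\nu$.

*Proof.* Consider one step from $(v,u)$ at distance $\theta\le2\gamma$. Orient the neuron so that $v\cdot w>0$. For small $\gamma$ we have $w^*\cdot v\ge1/2$ and $|z^*\cdot u|\ge1/2$. The vector $w^*/(w^*\cdot v)$ is feasible, and by (3) its objective value is at most $2(\lambda\theta^2+\nu)$.

Let $a$ be the minimizer. Put $\mu=\lambda(a\cdot w)$ and $R=T[a]-\mu wz^\top$. The constraints give $|\mu-\lambda|\lesssim\lambda\theta$. By optimality and (3),
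$$\|Q_vRQ_u\|\lesssim\lambda\theta^2+\nu,\qquad\|Rz^*\|\le2\kappa\nu,\qquad\|R^\top w^*\|\le2\kappa\nu .$$
Define $A_1=I-vw^{*\top}/(w^*\cdot v)$ and $A_2=I-uz^{*\top}/(z^*\cdot u)$. These have operator norm $\lesssim1$, and $A_1=A_1Q_v$, $A_2=A_2Q_u$. The three bounds above control the three terms of
$$R=A_1RA_2^\top+R(I-A_2)^\top+(I-A_1)RA_2^\top .$$
Hence $\|R\|\lesssim\lambda\theta^2+\nu$.

By Fact 2.1(c), $\|Z-\lambda wz^\top\|\lesssim\lambda\theta+\nu$, and the new distance is at most $C(\theta^2+\nu/\lambda)\le\theta/2+C\nu/\lambda\le2\gamma$. Iterating proves the lemma, since $\nu/\lambda\ge\xi/(2\kappa)$. ∎

*Proof of Proposition 3.2.* Condition on the event of Lemma 3.3.

**Representatives.** Fix a good neuron $i$. A run that is not discarded and ends within $\gamma$ of $(w_i,z_i)$ started within $2\gamma$. By Lemma 3.4, it ends within $\gamma/4$. So at most one such run is retained. The run from Lemma 3.3 is not discarded and ends within $\gamma/4$, so by maximality exactly one is retained.

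Call its matrix $Z_j$ the *representative* of $i$, and orient the neuron so that $\|Z_j-\lambda_iw_iz_i^\top\|\lesssim\nu_i$. Distinct neurons have distinct representatives, because $\sin(w_i,w_l)\ge1/\kappa>2\gamma$. Call the remaining candidates *spurious*. Their pairs are at distance more than $\gamma$ from the pair of every good neuron.

**Spurious candidates are far from the signal.** Let $T_0=\sum_{i\text{ good}}\lambda_iw_i\otimes w_i\otimes z_i$ and $E'=T-T_0$. By Fact 2.1(a), $\|E'\|^2\lesssim\Delta$. We claim that for every spurious $Z$ and every $p$,
$$\|Z\|\le C_0\|T_0[p]-Z\|,\qquad C_0=2(1+\kappa^4)/\gamma .\tag{5}$$
This is trivial if no neuron is good. Otherwise put $r=\|T_0[p]-Z\|$ and $b_i=\lambda_i(p\cdot w_i)$ for good $i$. Multiplying by the dual bases on both sides shows that $\mathrm{diag}(b)$ is within $\kappa^2r$ of a matrix of rank at most one. By the Eckart–Young theorem, the entries other than the largest one, say $b_i$, have total norm at most $\kappa^2r$. Thus $\|Z-b_iw_iz_i^\top\|\le(1+\kappa^4)r$. Applying $Q_{w_i}$ and $Q_{z_i}$ shows that the pair of $Z$ is within $2(1+\kappa^4)r/\|Z\|$ of $(w_i,z_i)$. This distance exceeds $\gamma$, which proves (5).

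**The program.** Take $C_1=4C_0^2+1$. Set $x_j=1$ and $p_j=w_i^*$ when $Z_j$ represents $i$, and set $x_j=0$ otherwise. This is feasible in (4), and its value is at least $\sum_{\rm rep}\|Z_j\|^2-O(\Delta)$.

Now consider the optimum, and write $r_j=\|T[p_j]-Z_j\|$. For spurious $j$, (5) gives $2\|Z_j\|^2\le4C_0^2(r_j^2+\|E'[p_j]\|^2)$, and therefore
$$\|Z_j\|^2-C_1r_j^2\le-\|Z_j\|^2-r_j^2+4C_0^2\|E'[p_j]\|^2 .$$
The matrix constraint gives $\sum_jx_j\|E'[p_j]\|^2\le\kappa^2\|E'\|^2\lesssim\Delta$. Comparing the two solutions, we obtain
$$\sum_{\rm rep}\big((1-x_j)\|Z_j\|^2+x_jr_j^2\big)+\sum_{\rm spurious}x_j\big(\|Z_j\|^2+r_j^2\big)\lesssim\Delta.\tag{6}$$

The returned probes have $x_j\ge1/2$, so $\sum p_jp_j^\top\preceq2\kappa^2I$. Match each returned representative to its neuron. An unmatched neuron is either bad, or has a representative with $x_j<1/2$ and $\|Z_j\|\ge\lambda_i/2$. By (6), the unmatched neurons have $\sum\lambda_i^2\lesssim\Delta$.

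Finally, sum over the returned probes. By (6) and $\sum_j\|E[p_j]\|^2\lesssim\Delta$,
$$\sum_j\Big\|\sum_i\lambda_i(p_j\cdot w_i-m_{ji})w_iz_i^\top\Big\|^2=\sum_j\Big\|T[p_j]-E[p_j]-\sum_im_{ji}\lambda_iw_iz_i^\top\Big\|^2\lesssim\Delta .$$
The lower bound in Fact 2.1(a) and $\|\sigma_i\|_*^2\le2\lambda_i^2$ complete the proof. ∎

### 3.2 The Refinement Subroutine

Fix a probe $p$. For a unit vector $v$ and $n\ge3$, put
$$b_n(v)=Y_n(p,v,\dots,v,\cdot)\in\mathbb R^d,\qquad a_n(v)=b_n(v)\cdot v .$$

> **Algorithm 3: Refinement**
> 1. Let $v^{(K)}$ be the top left singular vector of $T[p]$.
> 2. For $m=K,2K,\dots,L/2$, let $v^{(2m)}$ be the normalization of $\sum_{n=3}^mn\,a_n(v^{(m)})\,b_n(v^{(m)})$. If this sum is zero, keep $v^{(m)}$.
> 3. Let $v$ be the iterate that maximizes $\sum_{n=3}^La_n(v)^2$, with its sign chosen so that $p\cdot v\ge0$. Return $v$ and $\tau=\sum_{n=3}^La_n(v)h_n$.

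**Lemma 3.5.** Let $\|p\|\le\kappa$, let $w$ be a unit vector, and let $\sigma$ be $K$-halving with $N_\sigma(1/L)\le\xi^2$. The case $\sigma=0$ is allowed. Put $c_n=c_n(\sigma)$, $e_n=Y_n[p]-c_nw^{\otimes(n-1)}$, and
$$\omega=\xi+\|\sigma\|_*\,|p\cdot w-1|+\Big(\sum_{n\ge3}\|e_n\|^2\Big)^{1/2}.$$
Then the output satisfies $\|\tau-\sigma\|_*^2+N_\sigma(\|v-w\|^2)\lesssim\omega^2$.

*Proof.* We always have $\|\tau\|_*\le\|\sigma\|_*+\omega$. So we may assume that $\|\sigma\|_*\ge C\omega$ for a large constant $C$. Lemma 2.2(b) and Fact 2.1(c) then give $\sin^2(v^{(K)},w)\le1/K$.

We claim that if $\sin^2(v^{(m)},w)\le1/m$ and $N_\sigma(1/m)\ge400K\omega^2$, then $\sin^2(v^{(2m)},w)\le1/(2m)$. Write $v'=v^{(m)}$ and $\rho=v'\cdot w$. Decompose
$$b_n=c_n\rho^{n-2}w+\alpha_nv'+\beta_n,\quad\beta_n\perp v',\qquad\text{so that}\qquad a_n=c_n\rho^{n-1}+\alpha_n .$$
Fact 2.1(b) gives $\sum_n(\alpha_n^2+(n-1)\|\beta_n\|^2)\le\omega^2$. The term $\xi$ in $\omega$ covers the estimation error.

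Let $G^2=\sum_{n=3}^mnc_n^2$ and $A^2=\sum_{n=3}^mna_n^2$. By Lemma 2.2(c), $G\ge20\sqrt m\,\omega$. Since $|\rho|^{m-1}\ge e^{-1/2}$,
$$A\ge0.6\,G-\sqrt m\,\omega\ge11\sqrt m\,\omega .$$
The vector $u=\sum_{n=3}^mna_nb_n$ has $\|u\|\ge u\cdot v'=A^2$. By Cauchy–Schwarz,
$$\|Q_wu\|\le A\big(\sqrt m\,\omega\sin(v',w)+\sqrt{3/2}\,\omega\big)\le3A\omega .$$
So $\sin(v^{(2m)},w)\le3/(11\sqrt m)$, which proves the claim.

Consider the first scale $m\le L$ with $N_\sigma(1/m)<400K\omega^2$. It exists because $N_\sigma(1/L)\le\xi^2$. By the claim, the iterate at this scale has $N_\sigma(\sin^2(v^{(m)},w))\lesssim\omega^2$.

Step 3 selects, up to $O(\xi^2)$, the iterate that gives the best least-squares fit to $(Y_n[p])_{n\ge3}$ by a sequence $(a_nv^{\otimes(n-1)})_{3\le n\le L}$. Using (1) and $\sum_{n>L}c_n^2\le\xi^2$, we conclude that
$$\sum_{n\ge3}\|c_n(\tau)v^{\otimes(n-1)}-c_nw^{\otimes(n-1)}\|^2\lesssim\omega^2 .$$
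By (1), $N_\sigma(\sin^2(v,w))\lesssim\omega^2$, so $\sin(v,w)\lesssim1/C$. Also $p\cdot w\ge1/2$. The choice of sign therefore forces $v\cdot w>0$, and $\|v-w\|^2\le2\sin^2(v,w)$. This bounds $N_\sigma(\|v-w\|^2)$. The second inequality in (1) and the last display then bound $\|\tau-\sigma\|_*$. ∎

### 3.3 Proof of Theorem 3.1

**Recovering the neurons.** Apply Lemma 3.5 to each probe $j$. Use $(\sigma_i,w_i)$ if $j$ is matched to $i$, and $\sigma=0$ otherwise. In both cases
$$e_n=\sum_i(p_j\cdot w_i-m_{ji})\,c_{i,n}w_i^{\otimes(n-1)}+(Y_n-f_n)[p_j].$$
There are at most $\mathrm{poly}(d)\log(1/\xi)$ probes, so Proposition 3.2 and Fact 2.1(a) give $\sum_j\omega_j^2\lesssim\Delta$. In particular, the unmatched probes have $\sum\|\tau_j\|_*^2\lesssim\Delta$.

At most $k$ probes are matched. Hence Step 3 keeps at least as many unmatched probes as it drops matched ones, and every kept activation is at least as large as every dropped one. The neurons that lose their probe therefore have $\sum\|\sigma_i\|_*^2\lesssim\Delta$. Assign the remaining neurons to the remaining pairs arbitrarily. Since $N_{\sigma_i}\le\|\sigma_i\|_*^2$, we obtain (2).

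**Spreading the directions.** The errors $v_i-w_i$ could all point the same way and accumulate in the sum. To prevent this, let $r$ range over the powers of two in $[\xi/L,2]$ and solve
$$\min\sum_{i,r}x_{ir}N_{\tau_i}(r^2)\quad\text{s.t.}\quad x_{ir}\ge0,\ \ \sum_rx_{ir}=1,\ \ \|u_{ir}-v_i\|\le r,\ \ \sum_{i,r}x_{ir}u_{ir}u_{ir}^\top\preceq\kappa^2I.\tag{7}$$
This is a semidefinite program in $(x_{ir},x_{ir}u_{ir})$. One feasible solution takes $u_{ir}=w_i$ and puts all the weight on the smallest $r\ge\|w_i-v_i\|$. By (2) and $\deg\tau_i\le L$, its cost is $\lesssim\Delta$.

We round by the filtering method of Lin and Vitter [LV92]. Let $r_i$ be the smallest radius with $\sum_{r\le r_i}x_{ir}\ge1/2$. Let $\bar u_i$ be the $x_{ir}$-weighted average of the $u_{ir}$ with $r\le r_i$. By convexity and Markov's inequality,
$$\|\bar u_i-v_i\|\le r_i,\qquad\sum_i\bar u_i\bar u_i^\top\preceq2\kappa^2I,\qquad\sum_iN_{\tau_i}(r_i^2)\lesssim\Delta .$$
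If $r_i\ge1$, delete neuron $i$ from the output. In that case $\|\tau_i\|_*^2=N_{\tau_i}(r_i^2)$, so the deleted neurons have $\sum\|\sigma_i\|_*^2\lesssim\Delta$. Otherwise put $\hat w_i=\bar u_i/\|\bar u_i\|$. Then $\|\hat w_i-v_i\|\le2r_i$ and $\sum\hat w_i\hat w_i^\top\preceq8\kappa^2I$. For these neurons, (2) continues to hold with $\hat w_i$ in place of $v_i$.

**The loss.** For $n\ge3$, write
$$c_n(\tau_i)\hat w_i^{\otimes n}-c_{i,n}w_i^{\otimes n}=\hat w_i\otimes\big(c_n(\tau_i)\hat w_i^{\otimes(n-1)}-c_{i,n}w_i^{\otimes(n-1)}\big)+c_{i,n}(\hat w_i-w_i)\otimes w_i^{\otimes(n-1)} .$$
Sum over the neurons that were not deleted. Apply Fact 2.1(a) to the first slot of the first term and to the last slot of the second. By (1) and (2), the squared norms of these sums add up, over $n$, to $O(\Delta)$. The deleted neurons and the degrees $n\le2$ also contribute $O(\Delta)$. Thus $\|\hat f-f\|^2\lesssim\Delta$, and $\mathcal L(\hat f)\lesssim\Delta$. ∎

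The proof used the labels only through the bounds $\sum\|Y_n\|^2\le1$ and $\sum\|Y_n-f_n\|^2\le\Delta$. Taking $Y_3$ to be the input tensor and all other $Y_n=0$ proves Corollary 1.4, since $h_3$ is 6-halving.

**Remark 3.6.** The output activations $\tau_i$ are polynomials. If one can solve the one-dimensional problem of finding an approximately nearest $a\,\sigma(\pm\,\cdot)$ with $\sigma\in\mathcal F$, then $\tau_i$ may be replaced by it, with $\hat P$ adjusted accordingly. This changes (2) only by a constant factor. We do not claim a lower bound on the singular values of the output weights.

### 3.4 The Approximation Scheme

Let $\mathcal H_i$ be the space of polynomials of degree at most $L$ that have degree at most $s$ in the coordinates orthogonal to $v_i$. Its dimension is at most $(L+1)(d+1)^s$. Minimize $\mathcal L(P+\sum_ig_i)$ over quadratics $P$ with $\|P\|\le2$ and $g_i\in\mathcal H_i$ with $\|g_i\|\le2\kappa$. This is a convex program.

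To bound its value, put $t_i=\sin^2(v_i,w_i)$. Let $\Pi_i$ project a tensor onto its components with fewer than $s$ slots in $v_i^\perp$. Let $g_i$ have Hermite tensors $c_{i,n}\mathrm{Sym}(w_i\otimes\Pi_iw_i^{\otimes(n-1)})$ for $3\le n\le L$, and let $P$ be the part of $f$ of degree at most two. This choice is feasible. By Markov's inequality,
$$\|(I-\Pi_i)w_i^{\otimes(n-1)}\|^2=\Pr[\mathrm{Bin}(n-1,t_i)\ge s]\le\min(1,nt_i/s).$$
Symmetrization does not increase norms. So Fact 2.1(a), Lemma 2.2(a) and (2) give
$$\Big\|f-P-\sum_ig_i\Big\|^2\le\kappa^2\sum_i\big(N_{\sigma_i}(t_i/s)+\xi^2\big)\lesssim s^{-\alpha}\Delta+\epsilon^2 .$$
For $\delta\le1$ and $s=\lceil(C/\delta^2)^{1/\alpha}\rceil$, the triangle inequality bounds the loss by $(1+\delta)\mathrm{OPT}+O(\epsilon)$. Rescaling $\epsilon$, here and in Theorem 3.1, proves part 1 of Theorem 1.3. ∎

## 4 The Statistical Query Lower Bound

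We now prove part 2 of Theorem 1.3. A query is a function $\phi(x,y)\in[-1,1]$, and the oracle may return any number within the tolerance of $\mathbf E\phi$. We use the hidden-direction method of [DKS17], with some directions revealed to the learner as in [DIKR25]. The new step is Lemma 4.2.

Fix $C,c\ge1$, and put $\eta=1/(216C)$ and $\ell=\lceil8c\rceil$.

**Lemma 4.1.** There are $\sigma\in\mathcal F$, $t\in(0,1]$ and $A>0$ such that
$$A\sum_{n\ge3}c_n(\sigma)\,h_n\big(\sqrt{1-t}\,a+\sqrt t\,b\big)=\psi_0(a)+\psi_1(a,b)+\psi(a,b),$$
where $\psi_1$ has Hermite degrees $1,\dots,\ell$ in $b$, $\psi$ has only degrees above $\ell$ in $b$, $\|\psi\|=1$, and $\|\psi_1\|^2\le6\eta$.

*Proof.* Choose $K_0\ge2$ so that $\Pr[\mathrm{Bin}(n,t)\le\ell]\le\eta$ whenever $nt>K_0/2$. Some $\sigma\in\mathcal F$ is not $K_0^{\lceil1/\eta\rceil}$-halving. Since $(1-\eta)^{1/\eta}<1/2$, there is $t\le1$ with $N_\sigma(t/K_0)\ge(1-\eta)N_\sigma(t)>0$.

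Replacing $t$ by $t/K_0$ at least halves each term of $N_\sigma(t)$ with $nt\le K_0/2$. These terms therefore sum to at most $2\eta N_\sigma(t)$.

The part of $h_n(\sqrt{1-t}\,a+\sqrt t\,b)$ of degree $j$ in $b$ has squared norm $\Pr[\mathrm{Bin}(n,t)=j]$. Before scaling, the degrees $1,\dots,\ell$ thus carry squared norm at most $3\eta N_\sigma(t)$. All positive degrees together carry at least $(1-1/e)N_\sigma(t)$. So the degrees above $\ell$ carry at least $N_\sigma(t)/2$, and we choose $A$ to normalize them. ∎

Let $a,b\in\mathbb R^k$ be independent standard Gaussians, and put $S=k^{-1/2}\sum_i\psi(a_i,b_i)$. Then $\mathbf E[S\mid a]=0$ and $\mathbf ES^2=1$. Let $\Pi$ be the projection onto total Hermite degree $1,\dots,\ell$ in $b$.

**Lemma 4.2.** If $|\chi'|,|\chi''|\le M$, then $\|\Pi\chi(S)\|\to0$ as $k\to\infty$.

*Proof.* Let $\Pi^{(i)}$ project onto degree $1,\dots,\ell$ in $b_i$. Every Hermite monomial kept by $\Pi$ is kept by some $\Pi^{(i)}$. Hence $\|\Pi\chi(S)\|^2\le\sum_i\|\Pi^{(i)}\chi(S)\|^2$.

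Put $u=\psi(a_i,b_i)/\sqrt k$ and $S'=S-u$. Since $S'$ does not depend on $b_i$, the operator $\Pi^{(i)}$ annihilates $\chi(S')+\chi'(S')u$. The Taylor remainder is at most $2M\min(|u|,u^2)$. Therefore
$$\|\Pi\chi(S)\|^2\le4M^2\,\mathbf E\min(\psi^2,\psi^4/k),$$
which tends to zero by dominated convergence. ∎

Next we make the low-degree part vanish exactly. The duality argument is similar to that of [DKPZ21].

**Lemma 4.3.** There are $k$, reals $s_1,\dots,s_J$, and a random index $j$ with conditional probabilities $\pi_j(a,b)$ such that the $\pi_j$ are bounded below by a positive constant, $\Pi\pi_j=0$, and $\mathbf E(s_j-S)^2\le2\eta$.

*Proof.* As $k\to\infty$, $S$ converges in law to $\mathcal N(0,1)$. Since $\mathbf ES^2=1$, the variables $S^2$ are uniformly integrable. So we can fix a fine grid $s_1,\dots,s_J$ and a smooth partition of unity $\chi_1,\dots,\chi_J$, with bounded first and second derivatives, such that $\mathbf E\sum_j\chi_j(S)(s_j-S)^2\le\eta$ for all large $k$.

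Put $q_j=\Pi\chi_j(S)$, so that $\sum_jq_j=0$. In every dimension, polynomials of degree at most $\ell$ satisfy $\|p\|_{L_2}\le3^\ell\|p\|_{L_1}$ by hypercontractivity [O'D14]. By the Hahn–Banach theorem, for each $a$ and each $j<J$ there is a function $r_j(a,\cdot)$ that is bounded by $3^\ell\|q_j(a,\cdot)\|$ and whose projection on degrees $0,\dots,\ell$ equals $q_j(a,\cdot)$. Taking the one of least $L_2$ norm makes the choice measurable in $a$. Put $r_J=-\sum_{j<J}r_j$.

Fix a small $\beta>0$. Call $a$ *typical* if $3^\ell\sum_j\|q_j(a,\cdot)\|\le\beta/(2J)$. By Lemma 4.2, this has probability tending to 1. Define
$$\pi_j=(1-\beta)\big(\chi_j(S)-r_j\big)+\beta/J\quad\text{for typical }a,\qquad\pi_j=1/J\quad\text{otherwise}.$$
Then $\sum_j\pi_j=1$, $\pi_j\ge\beta/(2J)$ and $\Pi\pi_j=0$. For typical $a$ we also have $\pi_j\le\chi_j(S)+2\beta/J$. By uniform integrability,
$$\mathbf E(s_j-S)^2\le\eta+4\beta\big(1+\max_js_j^2\big)+o(1).$$
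Choose $\beta$ small and then $k$ large. ∎

*Proof of Theorem 1.3, part 2.* Write $x=(a,x')\in\mathbb R^k\times\mathbb R^{d-k}$. Choose a bounded $F(a)$ within squared distance $\eta$ of $k^{-1/2}\sum_i\psi_0(a_i)$.

For a $k\times(d-k)$ matrix $U$ with orthonormal rows $u_i$, let $\mathcal D_U$ be the law of $(x,F(a)+s_j)$, where $j$ has probabilities $\pi_j(a,Ux')$. Define $\mathcal D_0$ in the same way, with probabilities $\bar\pi_j(a)=\mathbf E_b\pi_j(a,b)$. The labels are bounded independently of $d$. Rescaling them and $\epsilon$ by constants meets the normalization in Problem 1.1, so we work at the present scale.

**The gap in loss.** The vectors $w_i=(\sqrt{1-t}\,e_i,\sqrt t\,u_i)$ are orthonormal. Consider the network $Ak^{-1/2}\sum_i\sigma(w_i\cdot x)+P$, where $P$ cancels the degrees up to two. Under $\mathcal D_U$ its loss is at most $3(\eta+6\eta+2\eta)=27\eta$. With $\epsilon=1/8$, a successful learner must therefore reach loss at most $1/4$.

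Under $\mathcal D_0$, every predictor has loss at least $\mathbf E\,\mathrm{Var}(s_j\mid a)\ge(1-\sqrt{2\eta})^2\ge1/2$.

**Correlations.** Let $R_U=d\mathcal D_U/d\mathcal D_0-1=\pi_j(a,Ux')/\bar\pi_j(a)-1$. Then $\mathbf E_{\mathcal D_0}R_U^2\le M_0$ for a constant $M_0$. For fixed $a$ and $j$, $R_U$ has only Hermite degrees above $\ell$. The degree-$n$ parts of $R_U$ and $R_{U'}$ are paired by $(UU'^\top)^{\otimes n}$, so
$$|\mathbf E_{\mathcal D_0}R_UR_{U'}|\le M_0\|UU'^\top\|_{\rm op}^{\ell+1}.$$
By concentration on the sphere, a random choice gives $2^{\Omega(\sqrt d)}$ matrices $U$ with $\|UU'^\top\|_{\rm op}\le d^{-1/4}$ for all distinct pairs.

**Counting.** Suppose a query $\phi$ has $\mathbf E_{\mathcal D_U}\phi-\mathbf E_{\mathcal D_0}\phi>d^{-c}$ for $m$ of these matrices. Cauchy–Schwarz, applied to $\phi$ and the sum of the corresponding $R_U$, gives
$$m^2d^{-2c}\le M_0\big(m+m^2d^{-(\ell+1)/4}\big).$$
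So $m\le2M_0d^{2c}$ for large $d$. The same bound holds for negative deviations.

Fix the learner's randomness and answer its $q$ queries according to $\mathcal D_0$. Clip its output to the range of the labels, which does not increase the loss. Treat the rescaled loss of the clipped output as one more query. For all but $4M_0(q+1)d^{2c}$ matrices $U$, every answer is valid for $\mathcal D_U$ with tolerance $d^{-c}$, and the output has loss $1/2-o(1)$ or more. Success with constant probability for every $U$ therefore requires $q=2^{\Omega(\sqrt d)}$. ∎

## 5 Conclusions and Future Directions

For well-conditioned networks with a free quadratic term, the halving condition decides whether SQ algorithms can learn robustly at every width. Each family of activations either admits an approximation scheme or admits no constant ratio at all.

Three questions remain. Our exponent depends on $K$ and $\kappa$, and we have not determined the best tradeoff between these parameters, the ratio and the running time. We do not know the exact criterion for overcomplete networks, or for networks without the quadratic term. Finally, it would be interesting to base the lower bound on a cryptographic assumption.

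## References

[DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[DIKR25] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. COLT 2021.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[FS81] J. Friedman, W. Stuetzle. Projection pursuit regression. JASA, 1981.

[GLM18] R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR 2018.

[GV25] A. Guo, A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. COLT 2025.

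[JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv, 2015.

[LV92] J.-H. Lin, J. Vitter. ε-approximations with minimum packing constraint violation. STOC 1992.

[LWY27] Z. Liu, Z. Wang, Y. Yan. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.

[MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. COLT 2024.

[SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.

[SWZ19] Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. SODA 2019.

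[Tro15] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[WZDD24] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. arXiv:2411.05708.

[WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv, August 2025.

[Zhe26] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[ZWDD25] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. COLT 2025.

## Appendix

## A Proof of Lemma 2.3

**(a)** This is a variant of the error bound for monotone activations in [ZWDD25]. Normalize so that $\|\sigma\|_*=1$, and assume that $\sigma$ is nondecreasing. For $\theta\in(0,1]$ and standard Gaussians $Z,Z'$ with correlation $\cos\theta$, define
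$$V_\sigma(\theta)=\tfrac12\mathbf E(\sigma(Z)-\sigma(Z'))^2=\sum_{n\ge1}(1-\cos^n\theta)\,c_n^2 .$$
The factor $1-\cos^n\theta$ is within absolute constants of $\min(1,n\theta^2)$. Since $N_\sigma(\theta^2)\ge\theta^2$ and $\|\sigma\|\le B$, we have $V_\sigma(\theta)=O(B^2)N_\sigma(\theta^2)$.

Let $\tau$ be $\sigma$ with its argument clipped to $[-1/\theta,1/\theta]$, and let $\mu$ be the Stieltjes measure of $\tau$. By monotonicity, $V_\tau\le V_\sigma$. The derivative of a Gaussian quadrant probability in the correlation is the bivariate density. Hence, for $\theta'\le\theta$,
$$V_\tau(\theta')=\frac1{2\pi}\int_0^{\theta'}\!\!\iint\exp\Big(-\frac{(a-b)^2}{8\sin^2(\varphi/2)}-\frac{(a+b)^2}{8}\big(1+\tan^2(\varphi/2)\big)\Big)\,d\mu(a)\,d\mu(b)\,d\varphi .$$
For $\varphi\le\theta$, we have $(a+b)^2\tan^2(\varphi/2)/8\le1/2$ on the support of $\mu\times\mu$. So decreasing $\varphi$ multiplies the integrand by at most 2. It follows that $V_\tau(\theta/R)\le(2/R)V_\tau(\theta)$ for every $R\ge1$.

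Monotonicity also gives $|\sigma(0)|\le\sqrt2B$ and $|\sigma-\tau|\le|\sigma-\sigma(0)|\,\mathbf 1\{|z|>1/\theta\}$. By Hölder's inequality,
$$N_\sigma(\theta^2/R^2)\le2N_\tau(\theta^2/R^2)+2\|\sigma-\tau\|^2\le O(B^2/R)\,N_\sigma(\theta^2)+18B^2\Pr[|Z|>1/\theta]^{\zeta/(2+\zeta)} .$$
For $\theta\le\theta_0(B,\zeta)$, the last term is at most $\theta^2/4\le N_\sigma(\theta^2)/4$. Taking $R$ to be a large multiple of $B^2$, we get $N_\sigma(t/R^2)\le N_\sigma(t)/2$ for $t\le\theta_0^2$. Since $N_\sigma$ is nondecreasing, $K=R^2/\theta_0^2$ works for all $t\le1$.

**(b)** We have $N_\sigma(t/K)\le(t/K)\sum_nnc_n^2=(t/K)\|\sigma'\|^2\le(B^2/K)N_\sigma(t)$.

**(c)** It suffices to show that $c_n(\sigma)/\|\sigma\|_*\to0$ along the family for each fixed $n\ge3$, since then $N_\sigma(1/K)/N_\sigma(1)\to1$ for every $K$. As $\omega\to\infty$, each Hermite coefficient of $\sin(\omega z)$ tends to zero, while its norm tends to $1/\sqrt2$. If $\sigma$ is supported on $[b,\infty)$, then $|c_n(\sigma)|\le\|\sigma\|\,\|h_n\mathbf 1\{z\ge b\}\|=o(\|\sigma\|)$ as $b\to\infty$, for every $n\ge0$. ∎

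## B Omitted Details from Section 3

**Estimation.** Every data-dependent quantity is assembled from expectations $\mathbf E[y\,\phi(x)]$. Here $\phi$ is a polynomial of degree at most $L$ in a bounded number of linear forms, and $\|\phi\|\le\kappa$. Such a polynomial can be evaluated in polynomial time.

Since $\mathbf Ey^4\le1$, clipping $y$ at level $M$ changes it by at most $1/M$ in $L_2$. This changes the expectation by at most $\kappa/M$, and the clipped product has variance at most $M^2\kappa^2$. Chebyshev's inequality, with fresh samples for each estimate, gives any inverse-polynomial accuracy for all estimates simultaneously, with probability $0.99$. Clipping $\phi$ at level $M^2$ changes the expectation by at most a further $\kappa^2/M$. After rescaling, it becomes a statistical query with inverse-polynomial tolerance.

We choose the accuracy so that the error in $T$ is at most $\xi/\kappa$, and so that the errors $\varepsilon_n$ in the vectors $b_n(v)$ satisfy $\sum_{n\le L}n\|\varepsilon_n\|^2\le\xi^4$. These are the bounds used in Section 3.1 and Lemma 3.5.

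**Convex programs.** All programs have polynomial size and polynomially bounded variables. Each argument compares the solution with one explicit feasible point, so additive accuracy $\xi^2$ suffices.

In Section 3.4, the objective equals $\|g\|^2-2\mathbf E[yg]$ up to a constant. Each entry of its Gram matrix is the Gaussian integral of a polynomial in $O(s)$ linear forms, and can be computed exactly. The norm constraints ensure that estimating $\mathbf E[y\phi]$ on an orthonormal basis of each $\mathcal H_i$, and of the quadratics, approximates the objective uniformly.
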